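# Spontaneous Dynamics of Perfect Integrators with Centered Gaussian Weights: No Active Asynchronous State in the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the integrate and fire network of Soula, Beslon and Mazet, with independent centered Gaussian weights, reset to zero and a single initial stimulation. The number of neurons tends to infinity before the time does. We ask whether the neurons settle to individual firing rates with uncorrelated fluctuations.

For perfect integrators (no leak and no floor on the potential), an active network does not do so at any coupling. Whenever the mean activity over a long window $[0,T)$ is at least $\delta$, the mean square empirical covariance between spike trains is at least $c(\delta)>0$, however large $T$ is. With a leak or a floor, such a bound holds on windows comparable to the memory of a neuron.

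At infinite coupling, perfect integrators keep firing and even their relative spike counts have no limit. A positive fraction of them return infinitely often from arbitrarily low potentials. The same holds at strong finite coupling if enough activity persists. With arbitrarily weak independent noise, at any coupling, their rates can converge only to zero. Whether perfect integrators survive at finite coupling is left open.

## 1 Introduction

The usual picture of a large random spiking network is the asynchronous state. Each neuron has its own firing rate, and the fluctuations of two spike trains average out against each other over a long recording (Amit & Brunel, 1997). Can a network that receives no input sustain such a state?

Soula, Beslon and Mazet (2004) studied the spontaneous activity of discrete integrate and fire neurons with threshold $\theta$ and Gaussian weights of variance $\phi^2/N$. Under independence hypotheses they predicted a steady state with nearly geometric inter-spike intervals. For large $\phi$ they predicted an *extreme locking*, in which half of the neurons always fire and the others never do. They also observed that very negative potentials endanger their hypotheses, since the neurons concerned would never fire again. They therefore put a floor on the potential. We examine what happens when this floor is low or absent.

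For rate networks, the long-time behavior of the mean-field equations is predicted by a stability criterion (Sompolinsky, Crisanti, & Sommers, 1988; Kadmon & Sompolinsky, 2015). For driven spiking networks, simulations and approximate theories show slow fluctuations at strong coupling (Ostojic, 2014; Wieland, Bernardi, Schwalger, & Lindner, 2015; Ullner, Politi, & Torcini, 2020). Their nature has been debated (Mastrogiuseppe & Ostojic, 2017). The picture closest to ours comes from ecology. Arnoulx de Pirey and Bunin (2023) found aging and returns from near extinction in a model whose variables integrate their inputs without reset, by assuming stationarity in logarithmic time.

These are not proofs, however, and the classical rigorous mean-field limits concern bounded times (Moynot & Samuelides, 2002). The reset to zero adds a difficulty. It discards the charge in excess of the threshold, so the firing rates obey no closed equation whose stability could be tested.

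We work in the limit $N\to\infty$ and assume neither stationarity nor independence of successive charges. We prove three results.

- At every coupling, the spike trains of an active network have empirical covariances of order one on windows comparable to the memory of a neuron. For perfect integrators this memory is infinite (Theorem 1).
- The relative spike counts of perfect integrators do not converge, provided the counts are unbounded and the upper mean activity is at least a constant times $\theta/\phi$. Both conditions hold at infinite coupling (Theorem 2).
- With any amount of independent Gaussian noise, perfect integrators have no nonzero limiting rates at any coupling (Theorem 3).

The mechanism is the same in all three. A perfect integrator with a negative mean input falls silent, so a limiting rate would vanish on a Gaussian half-space. The first Dirichlet eigenvalue of such a half-space is exactly 1. It is attained only by a linear ramp, which the rates considered here cannot match. The instability criterion of rate networks is thus met automatically.

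To turn this into a proof, we show that the error made in predicting the rates from the past can never fall below a fixed level, although it has to tend to zero. Similar one-step bounds limit first order algorithms (Celentano, Montanari, & Wu, 2020; Montanari & Wu, 2022).

After describing the model, we set up this prediction argument and apply it to the covariances, then to the rates. We then compare the results with the predictions recalled above and extend them to noisy neurons.

## 2 The neural model

The weights $W_{ij}$, $1\le i,j\le N$, are independent with law $\mathcal N(0,\phi^2/N)$. At time 0 each neuron is made to fire with probability $x_0\in(0,1]$, independently of the others and of the weights. Let $s_i(t)\in\{0,1\}$ indicate a spike. Let $\bar V_i(t)$ be the potential after a possible reset, with $\bar V_i(0)=0$. For $t\ge1$,

$$
V_i(t)=\max\Big\{v_{\min},\ \gamma\bar V_i(t-1)+\sum_jW_{ij}s_j(t-1)\Big\},\quad s_i(t)=1_{\{V_i(t)\ge\theta\}},\quad \bar V_i=(1-s_i)V_i. \tag{1}
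$$

Here $0\le\gamma\le1$, $\theta\ge0$ and $-\infty\le v_{\min}<0$. We measure potentials in units of $\phi$. **From now on $\phi=1$, and $\theta$ stands for $\theta/\phi$.** Infinite coupling is the case $\theta=0$. The *memory* of a neuron is

$$
\tau=\min\{(1-\gamma)^{-1},\,|v_{\min}|\}.
$$

*Perfect integrators* are the case $\tau=\infty$.

As $N\to\infty$, the network is described by one neuron:

$$
V_{t+1}=\max\{v_{\min},\gamma\bar V_t+h_t\},\qquad \mathbb E\,h_th_{t'}=C(t,t'):=\mathbb E\,s_ts_{t'}. \tag{2}
$$

The firing and reset rules are those of (1). The input $h$ is a centered Gaussian process independent of the Bernoulli variable $s_0$. Equation (2) determines the law recursively. On every bounded time interval, the empirical distribution of the spike trains converges in probability to this law (Appendix A). All results below concern (2), so a probability is a fraction of the neurons.

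Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2$, and set

$$
x_t=\mathbb Es_t,\qquad n_T=\sum_{t<T}s_t,\qquad R_T=\|n_T\|,\qquad S_T=\sum_{t<T}h_t .
$$

Thus $x_t$ is the spiking activity and $S_T\sim\mathcal N(0,R_T^2)$. We have $R_T\ge\sum_{t<T}x_t$ and $0\le R_{T+1}-R_T\le1$.

## 3 General Study

Let $H_t\subset L^2$ be the span of $s_0,\dots,s_t$, with $H_{-1}=\{0\}$. Let $H$ be the closure of their union. It is infinite dimensional (Appendix A). By (2), the map $s_t\mapsto h_t$ extends to a linear isometry $\xi$ from $H$ onto a space of centered Gaussian variables.

For a closed subspace $L\subset H$, let $\mathcal F(L)$ be the completed $\sigma$-field generated by $s_0$ and $\xi(L)$. Let $E_L$ be the corresponding conditional expectation. Orthogonal complements are taken in $H$.

Spikes depend only on earlier inputs, so every element of $H_{t+1}$ is $\mathcal F(H_t)$-measurable. Hence

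$$
\operatorname{dist}(f,H_{t+1})\ge\|f-E_Lf\|\qquad\text{whenever }L\supset H_t. \tag{3}
$$

We also use three standard Gaussian facts (see Janson, 1997; Ledoux & Talagrand, 1991).

**(G1)** Let $f$ be a function of $(s_0,h)$ and $v\in H$. Denote by $f^v$ its value when each $h_t$ is replaced by $h_t+\langle v,s_t\rangle$. If $0\le f\le1$, the Cameron–Martin formula gives $|\mathbb Ef^v-\mathbb Ef|\le\|v\|/2$.

**(G2)** Let $(Z_k)$ be a finite centered Gaussian family with $\|Z_k\|\le\epsilon$ and $\|Z_k-Z_l\|^2\le4|a_k-a_l|$, where $a_k\in[0,1]$. Then $\|\max_k|Z_k|\|\le\omega(\epsilon)$, for a universal function with $\omega(\epsilon)\to0$ as $\epsilon\to0$. This follows from Dudley's entropy bound and Gaussian concentration.

**(G3)** If the closed subspaces $L_k$ decrease to $L$, then $\bigcap_k\mathcal F(L_k)=\mathcal F(L)$. Indeed $E_{L_k}\to E_L$ on products of a function of $s_0$ with $e^{\xi(v)}$, and these span a dense subspace.

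Now let $e\in H$ be a unit vector, $u=\xi(e)$, and $K'$ a closed subspace of $e^\perp$. Put $g(z)=\sqrt2\,z^+$ and

$$
\Pi f=g(u)\,E_{K'}[f\,g(u)].
$$

Since $u$ is independent of $\mathcal F(K')$ and $\|g(u)\|=1$, the operator $\Pi$ is an orthogonal projection. It preserves positivity. The following lemma is proved in Appendix B.

**Lemma 1.** *(a) For each $\eta\in(0,1)$ there is $d=d(\eta)\in(0,1/4]$ with the following property. Suppose that $L\supset K'$ and $\operatorname{dist}(e,L)^2\ge d$. If $f\in L^2$ is $\mathcal F(\mathbb Re+K')$-measurable and vanishes on $\{u<0\}$, then*

$$
\|f-E_Lf\|^2\ge d\,\big[(1-\eta)\|\Pi f\|^2+2\|f-\Pi f\|^2\big].
$$

*(b) For each $\delta>0$ there is $b(\delta)\in(0,1)$ such that $\|f-\Pi f\|^2\ge b(\delta)$ whenever $0\le f\le1$ and $\|f\|\ge\delta$.*

Together with (3), this excludes the rate profiles that an asynchronous state would produce.

**Lemma 2.** *For each $\delta>0$ there is $\varepsilon\in(0,1)$ with the following property. Let $r\in H$ satisfy $0\le r\le1$ and $\|r\|\ge\delta$. Put $e=r/\|r\|$ and $u=\xi(e)$. Then the following cannot both hold:*

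$$
\mathbb E[r1_{\{u<0\}}]\le\varepsilon,\qquad\qquad \mathbb E|r-E_{v^\perp}r|\le\varepsilon\ \text{ for every unit }v\in e^\perp. \tag{4}
$$

*Proof.* Let $b=b(\delta/2)$ and $d=d(b/2)$. The distance from $e$ to $H_t$ decreases from 1 to 0. So there is $t\ge-1$ with

$$
\operatorname{dist}(e,H_t)^2\ge d>\operatorname{dist}(e,H_{t+1})^2 .
$$

Let $z$ be the component of $e$ orthogonal to $H_t$. Choose a unit $v\perp e$ with $z\in\operatorname{span}(e,v)$. Set $L=z^\perp$ and $K'=\{e,v\}^\perp$. Then $L$ contains $H_t$ and $K'$, and $\operatorname{dist}(e,L)^2=\|z\|^2\ge d$.

Assume (4), and put $f=1_{\{u\ge0\}}E_{v^\perp}r$. Then $0\le f\le1$ and $\|r-f\|\le\sqrt{2\varepsilon}$. For small $\varepsilon$, both parts of Lemma 1 apply to $f$. With (3) they give

$$
\sqrt d\,\|r\|>\|r-E_Lr\|\ge\sqrt{d\,(\|f\|^2+b/2)}-\sqrt{2\varepsilon}.
$$

Since $\|f\|\ge\|r\|-\sqrt{2\varepsilon}$ and $\|r\|\le1$, this is false when $\varepsilon$ is small enough in terms of $\delta$. ∎

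We finally need two deterministic comparisons. Let $U$ be the potential of a neuron with threshold zero:

$$
U_0=0,\qquad U_{t+1}=\max\{v_{\min},\ \gamma\min(U_t,0)+h_t\}.
$$

It is a nondecreasing function of every input.

**Lemma 3.** *(a) We have $\min(U_t,0)\le\bar V_t\le\min(U_t,0)+\theta$. For $t\ge1$, we have $1_{\{U_t\ge\theta\}}\le s_t\le1_{\{U_t\ge0\}}$.*

*(b) Let two neurons with threshold $\theta>0$ receive inputs $h$ and $h'$, and let them fire $m$ and $m'$ times in $(t_0,t_1]$. Then*

$$
m\le m'+\Big\lceil\frac{(\bar V_{t_0}-\bar V'_{t_0})^+}\theta\Big\rceil+\sum_{t_0\le t<t_1}\Big\lceil\frac{(h_t-h'_t)^+}\theta\Big\rceil .
$$

*Proof.* (a) The bounds on $\bar V_t$ imply $U_{t+1}\le V_{t+1}\le U_{t+1}+\theta$. Since $\min(V,0)\le\bar V\le\min(V,\theta)$, both claims follow by induction.

(b) Let $k$ be the right side minus the left side. We show by induction on $t_1$ that $k\ge0$ and $\bar V\le\bar V'+\theta k$. After the next input has been added to the potentials and its term to $k$, we have $V\le V'+\theta k$.

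If both neurons fire, or neither does, the claim persists. If only the primed neuron fires, $k$ increases by one, and $\bar V<\theta\le\theta(k+1)$. If only the other fires, then $V>V'$, so $k\ge1$. In that case $k$ decreases by one, and $\bar V=0\le V-\theta\le\bar V'+\theta(k-1)$. ∎

## 4 Covariance Calculation

Consider a window $J=\{t_0,\dots,t_0+T-1\}$. In the finite network, let $r_i$ be the rate of neuron $i$ over $J$. The empirical covariance of two spike trains is

$$
c_J(i,j)=\frac1T\sum_{t\in J}(s_i(t)-r_i)(s_j(t)-r_j).
$$

Put $r=\frac1T\sum_{t\in J}s_t$. Exchanging the sums gives, in probability as $N\to\infty$,

$$
\frac1{N^2}\sum_{i,j}c_J(i,j)^2\ \longrightarrow\ \Gamma_J:=\frac1{T^2}\sum_{t,t'\in J}\langle s_t-r,\,s_{t'}-r\rangle^2. \tag{5}
$$

We call the network *asynchronous* if $\Gamma_{[0,T)}\to0$, and *active* if $\limsup_T\frac1T\sum_{t<T}x_t>0$. Neurons that fire independently in time, each at its own fixed rate, have $\Gamma_J=O(1/T)$.

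**Theorem 1.** *For each $\delta>0$ there is $B=B(\delta)$, and for each $B'>0$ there is $c=c(\delta,B')>0$, such that the following holds for all $\theta,\gamma,v_{\min},x_0$. If*

$$
\frac1T\sum_{t\in J}x_t\ge\delta\qquad\text{and}\qquad B\,\big(1+\min(t_0,\tau)\big)\le T\le B'\tau,
$$

*then $\Gamma_J\ge c$. In particular, a network of perfect integrators is never both active and asynchronous.*

*Proof.* We have $\|r\|\ge\mathbb Er\ge\delta$. Take $e,u,\varepsilon$ as in Lemma 2, and put

$$
\mu=\varepsilon/11,\qquad \beta=\mu\delta/2,\qquad \chi=\Gamma_J^{1/4}.
$$

We show that (4) holds if $B$ is large in terms of $\delta$ and $\chi$ is small in terms of $\delta$ and $B'$. This contradicts Lemma 2.

The operator $\frac1T\sum_{t\in J}(s_t-r)\otimes(s_t-r)$ has Hilbert–Schmidt norm $\chi^2$. Therefore

$$
\frac1T\sum_{t\in J}\langle v,s_t-r\rangle^2\le\chi^2\qquad\text{for every unit }v. \tag{6}
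$$

*Step 1: neurons with a negative mean input are silent.* Let

$$
G_k=\sum_{t_0\le t<t_0+k}(h_t-\|r\|u),\qquad 0\le k\le T.
$$

By (6), $\|G_k\|\le\chi T$. Also $\|G_k-G_l\|\le|k-l|$. By (G2) and Markov's inequality, $\max_k|G_k|\le\omega(\chi)T/\mu$ with probability at least $1-\mu$. We work on this event and suppose $u\le-\mu$.

Put $k=\lceil\min(\mu T,\tau/2)\rceil$. Then $\gamma^j\ge1/2$ for $j<k$. For $t\in J$ with $t\ge t_0+k$, and $\ell\le k$, summation by parts gives

$$
Y_\ell:=\sum_{j<\ell}\gamma^jh_{t-1-j}\le-\beta\ell+2\omega(\chi)T/\mu .
$$

Iterating the recursion for $U$ over $k$ steps, we get

$$
U_t\le\max\Big\{Y_k,\ \max_{0\le\ell<k}(\gamma^\ell v_{\min}+Y_\ell)\Big\}\le-\min(\beta k,\tau/2)+2\omega(\chi)T/\mu .
$$

Both $k/T$ and $\tau/T$ are bounded below in terms of $\delta$ and $B'$. So $U_t<0$ for small $\chi$, and $s_t=0$ by Lemma 3(a). Hence $r\le k/T\le2\mu$. Adding the exceptional event and the event $\{-\mu<u<0\}$, we obtain $\mathbb E[r1_{\{u<0\}}]\le4\mu$.

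*Step 2: the threshold may be taken at least $\beta$.* Call $t\in J$ *regular* if $\langle e,s_t\rangle\ge\delta/2$. By (6), all but a fraction $4\chi^2/\delta^2$ of the times are regular.

Since $e\ge0$, the shift by $\mu e$ lowers no input. At a regular time it raises $h_t$ by at least $\beta$. So $U_{t+1}\ge0$ implies $U^{\mu e}_{t+1}\ge\beta$, and (G1) gives $\mathbb P(0\le U_{t+1}<\beta)\le\mu$.

Let $f$ be the rate over $J$ of a neuron with the same $s_0$ and the same input, but with threshold $\theta'=\max(\theta,\beta)$. By Lemma 3(a),

$$
\mathbb E|f-r|\le\mu+4\chi^2/\delta^2+1/T\le3\mu. \tag{7}
$$

*Step 3: directions orthogonal to $e$ have little effect.* Fix a unit $v\perp e$. By (6), outside a fraction

$$
\varrho\le4\chi^2/\delta^2+\chi^2/(\mu\beta)^2
$$

of the times of $J$, the time $t$ is regular and $|\langle v,s_t\rangle|\le\mu\beta$. At these times,

$$
|\lambda\langle v,s_t\rangle|\le\mu\langle e,s_t\rangle\qquad\text{for all }|\lambda|\le1/\mu .
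$$

At every time, the inputs shifted by $\lambda v$ and by $\pm\mu e$ differ by at most $2/\mu$. The corresponding values of $\min(U_{t_0},0)$ thus differ by at most $(2/\mu)\min(t_0,\tau)$. By Lemma 3(a), the values of $\bar V_{t_0}$ differ by at most $\theta'$ more. Lemma 3(b) now gives, simultaneously for all $|\lambda|\le1/\mu$,

$$
f^{-\mu e}-\Delta\le f^{\lambda v}\le f^{\mu e}+\Delta,\qquad 
\Delta=\frac1T\Big(3+\frac{2\min(t_0,\tau)}{\mu\beta}\Big)+\varrho\Big(1+\frac2{\mu\beta}\Big).
$$

For large $B$ and small $\chi$ we have $\Delta\le\mu$.

Resampling the coordinate $\xi(v)$ replaces $f$ by $f^{\lambda v}$, where $\lambda$ has law $\mathcal N(0,2)$. By Jensen's inequality and (G1),

$$
\mathbb E|f-E_{v^\perp}f|\le\mathbb P(|\lambda|>1/\mu)+\mathbb E(f^{\mu e}-f^{-\mu e})+2\mu\le5\mu .
$$

With (7), this gives $\mathbb E|r-E_{v^\perp}r|\le11\mu$. Both parts of (4) hold. ∎

## 5 Analysis

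Theorem 1 leaves two possibilities that would make it less informative. The network might simply die. Or the covariances might come from a collective oscillation, which is compatible with well-defined rates. We examine these in turn.

### 5.1 Life and death

Let $Z$ be a standard normal variable, and define $z_x$ by $\mathbb P(Z\ge z_x)=x$. Put

$$
\kappa(x)=x^{-1/2}\,\mathbb E[Z^+1_{\{Z\ge z_x\}}],\qquad 0<x\le1 .
$$

Hölder's inequality gives $\kappa(x)\le(3x/2)^{1/4}$. The Cauchy–Schwarz inequality, which is strict here, gives $\kappa(x)<2^{-1/2}$. Since $\kappa$ is continuous and tends to 0 at 0,

$$
\kappa_*:=\sup_x\kappa(x)<2^{-1/2}.
$$

We have $V_{t+1}\ge\bar V_t-(1-\gamma)\theta+h_t$, and a reset at time $t$ removes at most $\theta+h_{t-1}^+$. Summing over time gives

$$
S_T^+\le\theta+(1-\gamma)\theta T+\sum_{t=1}^Ts_t(\theta+h^+_{t-1}).
$$

Moreover $\mathbb E[s_th_{t-1}^+]\le\kappa(x_t)\sqrt{x_{t-1}x_t}$. Taking expectations, we obtain the charge balance

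$$
\frac{R_T}{\sqrt{2\pi}}\le\theta+(1-\gamma)\theta T+\sum_{t=1}^T\Big(\theta x_t+\kappa(x_t)\frac{x_{t-1}+x_t}2\Big). \tag{8}
$$

The following conditions are derived in Appendix C.

**Proposition 4.** *(a) Perfect integrators are not active if $\theta>1/\sqrt2$, that is, if $\phi<\sqrt2\,\theta$ in the original units.*

*(b) If $\theta=0$, then $R_T\to\infty$ and $\limsup x_t>10^{-3}$. The same holds if $\gamma<1$ and $\theta$ is small enough in terms of $\gamma$ and $x_0$.*

*(c) If $\gamma=1$, $\theta\le1/10$ and $R_T\to\infty$, then $\limsup x_t>10^{-3}$.*

### 5.2 Relative spike counts

The vector $n_T/R_T$ records how the spikes are shared among the neurons. It converges whenever the rates $n_T/T$ have a nonzero limit.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Suppose that the neurons are perfect integrators, that $R_T\to\infty$, and that*

$$
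\limsup_{T\to\infty}\frac1T\sum_{t<T}x_t\ge A\theta. \tag{9}
$$

*Then $n_T/R_T$ has no limit in $L^2$. When $\theta=0$, both $R_T\to\infty$ and (9) hold for every $x_0$.*

*Proof.* The last assertion follows from Proposition 4(b). Suppose that $n_T/R_T\to e$. Then $e$ is a nonnegative unit vector of $H$. Put $u=\xi(e)$.

*Step 1: constants.* Let $\theta_1=(2^{-1/2}-\kappa_*)/2$. We will take $A\ge1/\theta_1$, so that (9) forces $\theta\le\theta_1$. Dividing (8) by $R_T$ gives

$$
\mathbb Ee\ge\frac1{\sqrt{2\pi}\,(\theta_1+\kappa_*)}=:\frac1{\sqrt\pi}+c_1,\qquad c_1>0 .
$$

For any choice of $K'$, we have $\Pi e=a\,g(u)$ with $a$ independent of $u$ and $\|a\|\le1$. Hence $\mathbb E\,\Pi e\le\mathbb Eg(u)=1/\sqrt\pi$, and so

$$
\|\Pi e\|^2=1-\|e-\Pi e\|^2\le1-c_1^2. \tag{10}
$$

Choose $\eta\in(0,1/2)$ so small that

$$
\frac{\alpha}{1-2\eta}+\frac{1-\alpha}{2-\eta}\le1\qquad\text{for }0\le\alpha\le1-c_1^2. \tag{11}
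$$

Set $d=d(\eta)$, $w=\eta d^{3/2}/4$ and $A=\max(1/\theta_1,\,7/w)$.

*Step 2: a sequence of late windows.* Spike counts are nonnegative, so $\|n_t-n_{t'}\|^2\le|R_t^2-R_{t'}^2|$. Thus (G2) applies to the family $(S_t-R_tu)/R_T$, $t\le T$, with $a_t=R_t^2/R_T^2$. Its variances tend to zero uniformly as $T\to\infty$. We can therefore choose $T_j\to\infty$ such that $R_{T_j}\ge A\theta T_j/2$ and, almost surely,

$$
\max_{t\le T_j}|S_t-R_tu|=o(R_{T_j}). \tag{12}
$$

For $\sigma\in[0,1]$, let $a_j(\sigma)$ be the first $t$ with $R_t\ge\sigma R_{T_j}$. By Helly's theorem we may assume that $a_j/T_j$ converges pointwise to a nondecreasing function $\psi$ with values in $[0,1]$. Choose $\sigma\in(0,1)$ at which $\psi'(\sigma)$ exists and is at most 1. Put $a_{j,m}=a_j(\sigma+2^{-m})$. There is $m_0$ such that, for each $m\ge m_0$, we have $\sigma+2^{-m}<1$ and

$$
a_{j,m}-a_{j,m+1}\le3\cdot2^{-m-1}T_j\quad\text{for large }j. \tag{13}
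$$

Let $I_{j,m}=[a_{j,m},T_j)$. We claim that for each $m\ge m_0$, almost surely, the following hold for all large $j$.

1. If $u<0$, the neuron does not fire in $I_{j,m}$.
2. If $u>w$, its spikes in $I_{j,m}$ coincide with those of a copy that receives the same input but is restarted from potential 0 at time $a_{j,m+1}$.

A perfect integrator satisfies $V_t=S_t-S_{t^*}$, where $t^*<t$ is the time of the last reset, or 0 if there was none. In particular $V_t\le S_t$, and the first claim follows from (12).

For the second, put $M_t=\max_{t'\le t}S_{t'}$. If $M_t-M_{t-1}>\theta$, every copy started before $t$ fires at $t$, and all these copies agree from then on. When $u>w$, (12) shows that $M$ increases by at least $w2^{-m-1}R_{T_j}$ between $a_{j,m+1}$ and $a_{j,m}$, for large $j$. By (13) and the choice of $A$, this exceeds $\theta$ times the number of steps. So such a time $t$ exists.

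*Step 3: a subspace that is closed under the dynamics.* Let $L_{k,m}$ be the closed span of the $s_t$ with $t\in\bigcup_{j\ge k}I_{j,m}$. The spaces $K_m=\bigcap_kL_{k,m}$ increase with $m$. Let $K$ be the closure of their union. Each $K_m$ contains $e$, because

$$
(n_{T_j}-n_{a_{j,m}})/R_{T_j}\to(1-\sigma-2^{-m})\,e .
$$

We claim that every $f\in K$ satisfies

$$
f=0\text{ on }\{u<0\},\qquad f1_{\{u>w\}}\text{ is }\mathcal F(K)\text{-measurable}. \tag{14}
$$

Both properties pass to $L^2$ limits, so let $f\in K_m$. For each $k$, $f$ is an almost sure limit of linear combinations of the spikes in the windows $I_{j,m}$, $j\ge k$. The first claim of Step 2 then gives the first property.

In these combinations, replace the spikes by those of the restarted copies. Let $\tilde f_k$ be the upper limit of the resulting sequence. It is $\mathcal F(L_{k,m+1})$-measurable. On $\{u>w\}$, almost surely, $\tilde f_k=f$ for all large $k$. By (G3), $\limsup_k\tilde f_k$ is $\mathcal F(K_{m+1})$-measurable, and so is $u$. This proves (14).

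*Step 4: the limit can never be predicted.* Let $K'=K\cap e^\perp$. We prove by induction that

$$
\operatorname{dist}(e,\,H_t+K')^2\ge d\qquad\text{for all }t\ge-1. \tag{15}
$$

This contradicts $e\in H$.

For $t=-1$ the distance is 1. Assume (15) at time $t$ and put $L=H_t+K'$, which is closed because $H_t$ is finite dimensional. By (3), it is enough to show that $\|f-E_Lf\|^2\ge d$ for every $f\in e+K'$.

By (14), $f=f_1+f_2$ with $f_1=f1_{\{u>w\}}$ and $f_2=f1_{\{0\le u\le w\}}$. Given $\mathcal F(L)$, the variable $u$ is Gaussian with variance at least $d$. The conditional Cauchy–Schwarz inequality therefore gives

$$
\|E_Lf_2\|\le p\|f_2\|,\qquad p^2=w/\sqrt d=\eta d/4 .
$$

Since $f_1\perp f_2$,

$$
\begin{aligned}
\|f-E_Lf\|^2&\ge\|f_1-E_Lf_1\|^2+(1-p^2)\|f_2\|^2-2p\|f_1\|\|f_2\|\\
&\ge\|f_1-E_Lf_1\|^2-\eta d\,\|f_1\|^2+\tfrac12\|f_2\|^2\\
&\ge d\,\Big[(1-2\eta)\|\Pi f_1\|^2+(2-\eta)\big(\|f_1-\Pi f_1\|^2+\|f_2\|^2\big)\Big].
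\end{aligned}
$$

The last line uses $d\le1/4$ and Lemma 1(a), which applies to $f_1$ by (14).

Split $e=e_1+e_2$ in the same way. Since $0\le\Pi e_1\le\Pi e$, (10) gives $\alpha:=\|\Pi e_1\|^2\le1-c_1^2$. Now

$$
1=\langle f,e\rangle=\langle\Pi f_1,\Pi e_1\rangle+\langle f_1-\Pi f_1,\,e_1-\Pi e_1\rangle+\langle f_2,e_2\rangle .
$$

The weighted Cauchy–Schwarz inequality and (11) yield

$$
1\le\frac{\|f-E_Lf\|^2}d\Big(\frac\alpha{1-2\eta}+\frac{1-\alpha}{2-\eta}\Big)\le\frac{\|f-E_Lf\|^2}d .
$$

This proves (15). ∎

## 6 Results and comparison

### 6.1 Steady state and correlation time

**Corollary 5.** *(a) Let $1\le\tau<\infty$. Suppose that $C(t,t+k)\to C(k)$ for each $k$, with $C(0)>\delta$. Then, for every real $q$,*

$$
\sum_{k\ge0}(C(k)-q)^2\ge c'(\delta)\,\tau,\qquad c'(\delta)>0 .
$$

*(b) For perfect integrators, $C(t,t+k)$ cannot tend to a positive constant as $\min(t,k)\to\infty$.*

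*(c) There is an absolute $\theta_*>0$ such that, for perfect integrators with $\theta\le\theta_*$ and $R_T\to\infty$, the activity $x_t$ and the rates $n_T/T$ cannot both converge (the latter in probability).*

*Proof.* The matrix $\langle s_t-r,s_{t'}-r\rangle$ is obtained from $C(t,t')-q$ by centering its rows and columns, which is an orthogonal projection. Hence

$$
\Gamma_J\le\frac1{T^2}\sum_{t,t'\in J}(C(t,t')-q)^2 .
$$

For (a), apply Theorem 1 with $T=\lceil2B\tau\rceil$, $B'=2B+1$ and $t_0\to\infty$. For (b), such a limit would make the network asynchronous, and also active since $x_t\ge C(t,t+k)$.

For (c), take $\theta_*=\min(1/10,\,10^{-3}/A)$. If $x_t$ converges, its limit exceeds $10^{-3}$ by Proposition 4(c), so (9) holds. A limit of $n_T/T$ would then be nonzero, contrary to Theorem 2. ∎

With independent geometric intervals and $q=C(0)^2$, the sum in (a) would be at most $1/16$. Part (a) shows instead that the correlation time of an active stationary regime is at least proportional to the memory, although every spike erases the potential. By Proposition 4(b), one may take $\delta=10^{-3}$ for each $\gamma<1$ once the coupling is large enough.

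### 6.2 Extreme locking and low potentials

**Corollary 6.** *Assume the hypotheses of Theorem 2, for instance perfect integrators at infinite coupling.*

*(a) With positive probability, the neuron fires infinitely often and $V_T\le-R_T$ for infinitely many $T$.*

*(b) The probability of firing infinitely often is strictly greater than $1/2$.*

*Proof.* Let $\mathcal A$ be the event that the neuron fires finitely often. On $\mathcal A$ we have $\sup_TS_T<\infty$.

(a) The sequence $n_T/R_T$ is not Cauchy. So there are $T_j,T_j'\to\infty$ such that the correlation of $S_{T_j}$ and $S_{T_j'}$ stays away from 1. The events

$$
\{S_{T_j}\le-R_{T_j},\ S_{T'_j}\ge R_{T'_j}\}
$$

have probabilities bounded below. With positive probability, infinitely many of them occur. Then $\mathcal A$ fails, and we conclude with $V_T\le S_T$.

(b) Since $R_T\to\infty$, we have $\mathbb P(\mathcal A\cap\{S_T>0\})\to0$. Suppose that $\mathbb P(\mathcal A)\ge1/2$. As $\mathbb P(S_T<0)=1/2$, the indicator of $\{S_T<0\}$ then converges in probability to that of $\mathcal A$. The angle between $n_T$ and $n_{T'}$ equals $\pi\,\mathbb P(S_TS_{T'}<0)$, so it tends to zero. This contradicts Theorem 2. ∎

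Perfect integrators therefore do not reach extreme locking at infinite coupling, and a very low potential need not silence a neuron for good.

## 7 Generalization

Condition (9) was used to separate $e$ from a linear ramp and to make active neurons forget their past. For nonzero limiting rates the first point is automatic, and any amount of noise provides the second.

Add to the input of each neuron an independent white noise $\nu\zeta_t$, where the $\zeta_t$ are standard normal. Appendix A and Lemmas 1 and 2 remain valid, as do (3) and (G3), if the whole sequence $\zeta$ is included with $s_0$ in every $\mathcal F(L)$.

**Theorem 3.** *Consider perfect integrators with any $\theta\ge0$ and any $\nu>0$. If $n_T/T$ converges in probability, its limit is zero.*

*Proof.* Suppose that the limit $r$ is nonzero. Then $R_T\sim T\|r\|$ and $n_T/R_T\to e=r/\|r\|$ in $L^2$. We follow the proof of Theorem 2.

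Since $0\le r\le1$, Lemma 1(b) gives (10) with $c_1^2=b(\|r\|)$. Choose $\eta,d,w$ accordingly. Let $S_t$ and $M_t$ now include the noise. Its partial sums are $o(T)$, so we may choose $T_j$ satisfying (12). Only the second claim of Step 2 needs a new proof.

We have $M_{t+1}-M_t=(y_t+\nu\zeta_t)^+$, where $y_t$ depends only on $h$ and on the earlier noise. For each $\epsilon>0$ there is $D_\epsilon$ such that, for all real $y$,

$$
\mathbb E\min\{(y+\nu\zeta_t)^+,\theta\}\le\epsilon+D_\epsilon\,\mathbb P(y+\nu\zeta_t>\theta).
$$

Indeed, the left side is bounded and tends to 0 as $y\to-\infty$, while the probability is positive and increasing.

Let $\mathcal N_{j,m}$ be the event that $M$ has no jump larger than $\theta$ between $a_{j,m+1}$ and $a_{j,m}$. Summing the inequality up to the first such jump gives

$$
\mathbb E\big[(M_{a_{j,m}}-M_{a_{j,m+1}})1_{\mathcal N_{j,m}}\big]\le\epsilon T_j+D_\epsilon .
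$$

As $\epsilon$ is arbitrary, the left side is $o(T_j)$. On $\{u>w\}$, the increase of $M$ is eventually at least a fixed multiple of $T_j$. So $\mathbb P(\mathcal N_{j,m}\cap\{u>w\})\to0$ for each $m$. A diagonal subsequence and the Borel–Cantelli lemma give the claim. Steps 3 and 4 are unchanged. ∎

## 8 Discussion

The floor on the potential has a strong effect on the spontaneous regime. In the mean-field limit with centered Gaussian weights, an active network cannot decorrelate on a time scale much shorter than the memory of its neurons. When neither a leak nor a floor limits this memory, no coupling gives an active asynchronous state.

These results do not contradict the simulations of Soula, Beslon and Mazet, which use $v_{\min}=0$ and record the population activity. Nor do they exclude convergence of $x_t$. The activity may be steady while the neurons that carry it keep changing.

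Two questions remain open. First, we have proved that perfect integrators are not active for $\phi<\sqrt2\,\theta$ and that they keep firing at infinite coupling, but not that they survive at a finite coupling. At finite coupling, our theorems therefore restrict the ways in which such a network can stay alive. Second, without noise and without (9), we exclude asynchrony but not convergent rates accompanied by a collective oscillation.

## Appendix A. The mean-field limit

We use the standard Gaussian conditioning argument (Bolthausen, 2014), and check that the discontinuity at the threshold is harmless.

The variables $s_t$ are linearly independent in $L^2$. Indeed $s_0\ne0$. If $s_0,\dots,s_t$ are linearly independent, then $h_t$ is a nondegenerate Gaussian variable given $\mathcal F(H_{t-1})$. So $\mathbb P(V_{t+1}=\theta)=0$, and $s_{t+1}$ is not $\mathcal F(H_{t-1})$-measurable, whereas every element of $H_t$ is. We may thus write $h_t=\sum_{a\le t}\Lambda_{ta}z_a$, where $\Lambda$ is the Cholesky factor of $C$ and the $z_a$ are independent standard normal variables.

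In the finite network, orthonormalize $s(0),s(1),\dots$ into $q_0,q_1,\dots$. When a vector depends linearly on the previous ones, choose a new orthogonal unit vector by a fixed rule. The vector $q_t$ is determined by $s(0),Wq_0,\dots,Wq_{t-1}$ and is orthogonal to the earlier $q_a$. Hence the variables $z_{ia}=\sqrt N(Wq_a)_i$ are independent, standard normal and independent of $s(0)$.

The input of neuron $i$ at time $t$ is $\sum_{a\le t}\Lambda^N_{ta}z_{ia}$, where $\Lambda^N$ is the Cholesky factor of the empirical version of $C$. Suppose that the empirical distribution converges up to time $t$. Then $\Lambda^N\to\Lambda$ in probability on the first $t+1$ rows. For almost every $(s_i(0),z_{i0},\dots,z_{it})$, the spike train up to time $t+1$ is constant in a neighborhood of $\Lambda$, because no potential equals $\theta$. The law of large numbers then gives convergence up to time $t+1$.

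## Appendix B. Functions vanishing on a half-line

We prove Lemma 1. Let $F$ be square integrable for the standard Gaussian measure on $\mathbb R$, with coefficients $F_k$ in the orthonormal Hermite basis $(\mathrm{He}_k)$. Put

$$
\mathcal E_d(F)=\sum_k\big(1-(1-d)^k\big)F_k^2 .
$$

We claim that, for small enough $d$, every $F$ vanishing on $(-\infty,0)$ satisfies

$$
\mathcal E_d(F)\ge d\,\big(2\|F\|^2-(1+\eta)\langle F,g\rangle^2\big). \tag{16}
$$

Otherwise there are $d_n\to0$ and unit vectors $F^n$ violating (16). For each $m\ge1$,

$$
\sum_{k\ge m}(F^n_k)^2\le\frac{2d_n}{1-(1-d_n)^m}\longrightarrow\frac2m .
$$

A subsequence therefore converges in $L^2$ to a unit vector $F$ vanishing on $(-\infty,0)$. With $\alpha=\langle F,g\rangle^2\in[0,1]$, Fatou's lemma gives

$$
\|F'\|^2=\sum_kkF_k^2\le2-(1+\eta)\alpha .
$$

In particular $F$ is locally absolutely continuous and $F(0)=0$. The odd function $(F(z)-F(-z))/\sqrt2$ has norm 1, the same energy as $F$, and first Hermite coefficient $\langle F,g\rangle$. Its even coefficients vanish, so $\|F'\|^2\ge\alpha+3(1-\alpha)$. The two bounds give $1-\alpha+\eta\alpha\le0$, which is impossible. This proves (16).

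*Part (a).* Write $f=\sum_ka_k\mathrm{He}_k(u)$, with $\mathcal F(K')$-measurable coefficients. Let $d'=\operatorname{dist}(e,L)^2\ge d$ and $\hat u=E_Lu$. The projection of $e$ on $L$ is orthogonal to $K'$, so $(u,\hat u)$ is independent of $\mathcal F(K')$.

By Mehler's formula, the variables $E_L\mathrm{He}_k(u)$ are orthogonal functions of $\hat u$ with squared norms $(1-d')^k$. Thus

$$
\|f-E_Lf\|^2=\mathbb E\sum_k\big(1-(1-d')^k\big)a_k^2 .
$$

It remains to use $d'\ge d$ and to apply (16) conditionally on $\mathcal F(K')$.

*Part (b).* Write $\Pi f=a\,g(u)$, where $0\le a\le1$ and $a$ is independent of $u$. If $\mathbb Ea^2\le\delta^2/2$, then $\|f-\Pi f\|^2\ge\delta^2/2$. Otherwise $\mathbb Ea\ge\delta^2/2$. Since $f\le1$, Jensen's inequality then gives

$$
\|f-\Pi f\|^2\ge\big\|(a\,g(u)-1)^+\big\|^2\ge\big\|(\delta^2g(u)/2-1)^+\big\|^2>0 .
$$

## Appendix C. Sufficient conditions for death and survival

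We prove Proposition 4.

*Part (a).* The sequence $\sup_a\|n_{a+\ell}-n_a\|$ is subadditive in $\ell$, so it equals $\rho\ell+o(\ell)$ for some $\rho\ge0$. We show that $\rho=0$.

Choose $a=a(\ell)$ such that the vectors $m_k=n_{a+k}-n_a$ satisfy $\|m_\ell\|=\rho\ell+o(\ell)$. With $\lambda=k/\ell$, we have, uniformly in $k\le\ell$,

$$
\|m_k-\lambda m_\ell\|^2=(1-\lambda)\|m_k\|^2+\lambda\|m_\ell-m_k\|^2-\lambda(1-\lambda)\|m_\ell\|^2=o(\ell^2).
$$

By (G2), $D=\max_k|\xi(m_k)-\lambda\xi(m_\ell)|$ has norm $o(\ell)$.

Between two consecutive spikes, the neuron receives a total input of at least $\theta$. Hence $\theta(m_\ell-1)\le\xi(m_\ell)^++2D$. Taking norms gives $\theta\rho\le\rho/\sqrt2$, so $\rho=0$.

*Parts (b) and (c).* We have

$$
U_{t+1}\ge\min_{1\le\ell\le t+1}Y_\ell,\qquad Y_\ell=\sum_{j<\ell}\gamma^jh_{t-j}.
$$

The inputs are nonnegatively correlated. So the variances $v_\ell$ of the $Y_\ell$ increase from $v_1=x_t$, and $\mathbb EY_\ell Y_{\ell'}\ge v_{\min(\ell,\ell')}$.

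Suppose that $v_\ell\le\Sigma^2$ for all $t$ and $\ell$. Slepian's inequality states that, at fixed variances, larger covariances make it more likely that all coordinates of a centered Gaussian vector exceed a given level. We compare $(Y_\ell)$ with a Brownian motion $\mathcal B$ at the times $v_\ell$. With Lemma 3(a), this gives

$$
x_{t+1}\ge\mathbb P\Big(\min_{[x_t,\Sigma^2]}\mathcal B\ge\theta\Big)\ge\frac1\pi\arcsin\frac{\sqrt{x_t}}\Sigma-\frac\theta{\sqrt{x_t}} .
$$

The last step uses the arcsine law and the bound $1/\sqrt{2\pi x_t}$ on the density of the minimum.

Put $y=\min(\sqrt{x_0},\,1/(2\pi\Sigma))$. If $\theta\le y^2/(2\pi\Sigma)$, induction gives $x_t\ge y^2$ for all $t$, and so $R_T\ge y^2T$.

For $\gamma<1$, we take $\Sigma=1/(1-\gamma)$ and also require $\theta\le y^2/10$. For $\gamma=1$ and $\theta=0$, a bounded sequence $R_T$ would allow $\Sigma=\sup_TR_T$, which is a contradiction.

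In every case of (b) and (c), we therefore have $R_T\to\infty$, $\theta\le1/10$ and $(1-\gamma)\theta T\le R_T/10$. Dividing (8) by $R_T$ gives

$$
\frac1{\sqrt{2\pi}}-\frac15\le\limsup_t\kappa(x_t)\le\Big(\frac32\limsup_tx_t\Big)^{1/4}.
$$

Hence $\limsup_tx_t>10^{-3}$.
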